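\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ml}{\underline m}
\newcommand{\mh}{\overline m}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Sharp Logarithmic Limit on Single-Cycle Control Conditioning for Current-Mode Control with Saturating Inductors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor interference can destabilize a current-mode controller, and the usual remedies let the controlled current drift from its command. We determine how much drift is unavoidable. The inductor voltages are constant, the inductor saturates along an unknown curve with current slopes between $\ml$ and $\mh$, and the interference is any signal of amplitude at most $A$ and slope at most $\Lambda$. Consider all causal triggers that keep no memory between cycles and are globally stable for every steady-state ramp duration in $(T_1,T_2)$, with $T_2/T_1$ fixed. The narrowest window in which they can hold the current has width $H\ln_+\R+O(A)$, where $\R=\min\{\mh,\Lambda\}/\max\{\ml,A/T_2\}$. The constant is $H\approx1.255A$ for constant off-time peak control and $H\approx2.885A$ for constant on-time valley control. We construct triggers that match these bounds, and we find the constant for each prescribed overshoot. For peak control, a logarithmic lower bound persists for controllers with unlimited memory if the curve and the interference may change from cycle to cycle.
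\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{urrent-mode} control is valued for two things. It settles within a few switching cycles, and it limits the current in each cycle even when the inductor saturates \cite{femia,sat}. Both rely on a sensor whose output, at multi-MHz switching frequencies, carries interference comparable to the current ripple.

Cui and Avestruz \cite{part1} explained how this interference destabilizes the current control loop. For a ramp of slope $m$, they proved that a latched comparator under constant off-time control is globally stable if the interference slope is bounded by some $\Lambda<m/2$. They also proposed \emph{control conditioning}, in which the trigger is designed for its effect on the loop.

Their companion papers \cite{part2,note} analyze three conditioning methods for linear inductors. Each gives up current accuracy to gain stability. Slope compensation is stable with a ramp $m_s>\Lambda-m/2$, but it moves the peak by $m_s$ times any change in on time. A low-pass filter lags a steady ramp by a current proportional to $m$. Comparator overdrive delay is proved stable for an integration threshold $Q$ of at least $4A^2/m$ plus a spectral term, where $A$ is the interference amplitude. A clean ramp then overshoots by $\sqrt{2mQ}$. These errors grow like a power of the interference slope or of the drop in inductance.

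Such results concern individual circuits. They leave open whether a better trigger could be both stable and as accurate as a plain comparator, whose window has width $2A$. They also leave open whether the switching frequency has an intrinsic limit.

We answer both questions for all triggers that act on the current cycle alone, with constant inductor voltages and with interference limited only in amplitude and slope. Stability has a price, and the price is logarithmic. Over the relevant range of slopes, each halving of the inductance widens the best possible window by about $0.87A$ in peak control and by $2A$ in valley control. Saturation therefore breaks the symmetry between the two modes in \cite{part1}. No switching frequency rules out stability. However, if the inductor can saturate and the interference is fast, switching faster stops improving the worst-case settling time once the ripple falls below $A$.

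Our triggers have relatives elsewhere. Maximizing local averages with a scale-dependent offset is familiar from multiscale testing \cite{ds}, and adaptive windows are used for differentiation under bounded noise \cite{sh}. Inverse-time relays integrate a nonlinear function of the current \cite{relay}. To our knowledge, the stability properties of the triggers below and the matching lower bounds are new. Predictive control \cite{pred} takes a different route, because it relies on a known inductance.

Section~\ref{sec:main} gives the model and the results, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Limits of Control Conditioning}\label{sec:main}

\subsection{Inductor and Interference}
As in the current-loop model of \cite{part1}, conduction is continuous and the inductor voltage is a constant $V_1$ during the on time and $-V_2$ during the off time. Coupling to the output voltage \cite{large} is outside this model.

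Let $\phi$ be the flux linkage divided by $V_1$, and let $h(\phi)$ be the inductor current minus the command. If cycle $n$ starts at $\phi[n]$, the current and the sensor output during the on time are
\begin{equation}
i(t)=h(\phi[n]+t),\qquad y(t)=i(t)+w(t).
\end{equation}
Under constant off-time peak control,
\begin{equation}\label{loop}
\phi[n+1]=\phi[n]+t_{\rm on}[n]-T,
\end{equation}
where $T=V_2T_{\rm off}/V_1$ is the steady-state on time. The slope of $h$ is $V_1/L$, with $L$ the differential inductance. Saturation lowers $L$ as the current rises, so $h$ is convex.

Constant on-time valley control obeys the same equations after we exchange the on and off intervals and reverse the signs of flux and current. The inductor now leaves saturation during the sensed interval, so $h$ is concave. We call the sensed interval the on time in both cases.

\begin{definition}
A curve $h:\mathbb R\to\mathbb R$ is \emph{admissible} if its slopes lie in $[\ml,\mh]$ and it is convex (peak control) or concave (valley control). A continuous interference $w$ is \emph{admissible} if $|w|\le A$ and its Lipschitz constant is at most $\Lambda$. All four bounds are positive. Either $\mh$ or $\Lambda$ may be infinite, but $M\triangleq\min\{\mh,\Lambda\}$ is finite.
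\end{definition}

The two bounds on $w$ are derived in \cite{part1} from a spectral hypothesis, whereas we assume only the bounds. Our triggers therefore handle the interference considered there. Our lower bounds use the whole admissible class and are not claimed for narrower classes.

\subsection{Triggers and the Static Current Mapping}
Fix minimum and maximum on times $0<T_1<T_2$.

\begin{definition}
A \emph{trigger} is any map $\tau$ from continuous signals on $[0,T_2]$ to $[T_1,T_2]$ that is causal: if $\tilde y=y$ on $[0,\tau[y]]$, then $\tau[\tilde y]=\tau[y]$. It has the \emph{window} $[I_-,I_+]$ if, for all admissible $i$ and $w$, the on time $t=\tau[i+w]$ satisfies
\begin{equation}\label{window}
t>T_1\ \Rightarrow\ i(t)\le I_+,\qquad\qquad t<T_2\ \Rightarrow\ i(t)\ge I_-.
\end{equation}
\end{definition}

A trigger may be nonlinear, time-varying or discontinuous. The definition includes blanking, ramps of any shape, $n$th-crossing rules, backup comparators, and any filter or integrator that is reset in each cycle. The trigger may depend on all the stated bounds, but not on $h$, $w$ or $T$.

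The width $I_+-I_-$ bounds the uncertainty in the static current mapping. In peak control, it is the gap between the current the switch must survive and the current the converter is sure to reach.

\subsection{Dynamical Mapping}
\begin{definition}
A trigger is \emph{stable} if \eqref{loop} has a globally asymptotically stable equilibrium for every $T\in(T_1,T_2)$ and all admissible $h$ and $w$, held the same in each cycle. For $1<\beta<2$, it is \emph{$\beta$-stable} if it is stable and its overshoot is at most
\[
\rho\triangleq\beta-1 .
\]
This means that every nonzero deviation from equilibrium obeys $\tilde\phi[n+1]/\tilde\phi[n]\ge-\rho$. The term $2$-stable means stable. We write $\Delta_\beta$ for the infimum of the window width over all $\beta$-stable triggers.
\end{definition}

Put $\theta(\phi)=\tau[h(\phi+\cdot)+w]$. The \emph{gain} between two states $\phi_1\ne\phi_2$ is
\begin{equation}
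g=\frac{\theta(\phi_1)-\theta(\phi_2)}{\phi_2-\phi_1}.
\end{equation}
One cycle multiplies their difference by $1-g$. We call the gain \emph{interior} if both on times lie in $(T_1,T_2)$.

Lowering the initial flux by $\delta$ delays the current and leaves the interference in place. The sensor output $y=i+w$ becomes
\[
y_\delta(t)\triangleq i(t-\delta)+w(t).
\]
The next two lemmas relate stability to this operation. They are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:nec}
All interior gains of a $\beta$-stable trigger lie in $(0,\beta]$. Moreover, if $\delta>0$ and $b+\beta\delta<T_2$, then
\begin{equation}\label{delay}
T_1<\tau[y]\le b\quad\Longrightarrow\quad T_1<\tau[y_\delta]\le b+\beta\delta .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:suf}
Let $V_y(t)$ be continuous in $t\in[T_1,T_2]$, nondecreasing in $y$, and determined by $y$ on $[0,t]$. Let the trigger fire at the first $t\ge T_1$ with $V_y(t)\ge0$, or at $T_2$ if there is none. Let $1<\beta<2$ and $\gamma>0$. Suppose that for all admissible $i$ and $w$:
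\begin{itemize}
\item[(a)] $i(t)\ge I_+$ implies $V_y(t)\ge0$, and $V_y(t)\ge0$ implies $i(t)\ge I_-$;
\item[(b)] $V_{y_\delta}(t+\beta\delta)\ge V_y(t)$ whenever $\delta>0$ and $t+\beta\delta\le T_2$;
\item[(c)] if $t=\tau[y]\in(T_1,T_2)$, then $V_{y_{-\delta}}(t-\gamma\delta)\ge V_y(t)$ for all small $\delta>0$.
\end{itemize}
Then the trigger is $\beta$-stable and has the window $[I_-,I_+]$. Its gains lie in $[0,\beta]$, and its interior gains are at least $\gamma$.
\end{lemma}

\subsection{The Price of Stability}
Let $\alpha\in(0,1)$ solve $\alpha e^{-\alpha}=\beta e^{-\beta}$, and set
\begin{equation}\label{const}
u\triangleq\beta-\alpha=\ln\frac\beta\alpha,\qquad \kappa\triangleq1-\alpha,\qquad
\R\triangleq\frac{\min\{\mh,\Lambda\}}{\max\{\ml,A/T_2\}},\qquad
\nu\triangleq\min\Big\{1,\frac{\ml T_2}{A}\Big\}.
\end{equation}
We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. The letters $C$ and $c$ denote positive constants that depend only on $\beta$ and $T_2/T_1$.

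\begin{theorem}\label{thm:main}
For every $1<\beta\le2$,
\begin{equation}
\big|\Delta_\beta-H\ln_+\R\big|\le CA,\qquad
H\triangleq\begin{cases}2A/(\beta-\alpha)&\text{for peak control,}\\ 2A/\ln\beta&\text{for valley control.}\end{cases}
\end{equation}
The valley formula also holds if all locally Lipschitz curves with slopes in $[\ml,\mh]$ are admitted.
\end{theorem}

Table~\ref{tab} lists some values of $H$. The error term is uniform in the switching frequency, the depth of saturation and the interference slope. The ratio $\R$ measures the range of slopes that need conditioning. Slopes well above $\Lambda$ are stable with a plain comparator, and slopes below $A/T_2$ move the current by less than $A$ in one on time.

\begin{table}[h]
\centering
\caption{The constant $H/A$ in Theorem~\ref{thm:main}}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Requirement & 25\% overshoot & 50\% overshoot & Stability only\\\hline
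Peak control & 4.31 & 2.29 & 1.255\\\hline
Valley control & 8.96 & 4.93 & 2.885\\\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:explicit}
Consider peak control with $\Lambda\ge\mh$, $\mh T_1\ge2A$ and $\ml(T_2-T_1)\ge5.5A$. With $H=1.2550\ldots A$,
\begin{equation}
H\ln(\mh/\ml)\ \le\ \Delta_2\ \le\ H\ln(\mh/\ml)+2A .
\end{equation}
\end{corollary}

For example, let the inductance fall by a factor of up to $50$ under these conditions. The best window is then between $4.9A$ and $7A$. An overdrive comparator sized by \cite[Theorem 3]{note} spreads the peak by more than $17A$ on clean ramps alone.

Theorem~\ref{thm:main} follows from the next four propositions.

\subsubsection{Large-Signal Stability of the \textbf{Constant Off-Time} Loop}
Let $\E$ denote the average over a variable $Z$ with density $1/(uz)$ on $[\alpha,\beta]$. By \eqref{const}, this density has total mass one and $\E Z=1$. Put
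\[
\hat m=\min\Big\{\mh,\frac{\beta\Lambda}{\rho}\Big\},\qquad
s_*=\min\Big\{\frac{H}{\rho\hat m},\frac{T_1}{u}\Big\},\qquad
s^*=\min\Big\{\frac{H}{\rho\ml},\frac{eT_2}{u}\Big\}.
\]
The \emph{multiscale trigger} is the trigger of Lemma~\ref{lem:suf} with
\begin{align}
J_y(t,s)&=\E\,y\big(t-(\beta-Z)s\big)+H\ln(es/s_*),\label{J}\\
V_y(t)&=\max\Big\{y(t)-2A,\ \max_{0<s\le t/u}J_y(t,s)\Big\}.\label{Vpeak}
\end{align}
It consists of a backup comparator and a bank of moving averages whose thresholds fall logarithmically with their lengths.

\begin{proposition}\label{prop:peakup}
For peak control and $1<\beta<2$, the multiscale trigger satisfies Lemma~\ref{lem:suf} with $\gamma=c\nu$ and window width $4A+H\ln_+(s^*/s_*)$. If $\hat m=\mh$, the term $4A$ can be replaced by $2A$.
\end{proposition}

When the current is delayed by $\delta$, the filter of scale $s+\delta$ takes over from the filter of scale $s$. With the weight $1/z$, the two filters weight the interference identically where they overlap. The lower threshold pays for their two ends.

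\begin{proposition}\label{prop:peaklow}
For peak control and $1<\beta\le2$, every window of a trigger that obeys \eqref{delay} satisfies
\begin{equation}
I_+-I_-\ge H\ln\frac{M}{m_0},\qquad m_0\triangleq\max\Big\{\ml,\ \frac{(1+u)H}{\kappa(T_2-T_1)}\Big\}.
\end{equation}
\end{proposition}

A trigger that undercuts this bound by a fixed fraction fails by a visible amount.

\begin{corollary}\label{cor:sub}
Consider peak control with $\beta=2$ and $0<\varepsilon<1$. Let $\R$ be sufficiently large in terms of $\varepsilon$ and $T_2/T_1$. Suppose a trigger has continuous maps $\theta$ and a window of width at most $(1-\varepsilon)H\ln\R$. Then, for some admissible $h,w$ and some $T\in(T_1,T_2)$, the loop has a period-two subharmonic whose peaks differ by at least $c_\varepsilon A$. The constant $c_\varepsilon>0$ depends only on $\varepsilon$.
\end{corollary}

These three statements are proved in Appendices~\ref{app:peakup} and~\ref{app:peaklow}.

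\subsubsection{Large-Signal Stability of the \textbf{Constant On-Time} Loop}
Now $H=2A/\ln\beta$. Put
\[
\Psi(v)=\begin{cases}e^{v/H},&v\le0,\\1+v/H,&v\ge0,\end{cases}\qquad
\eta=\frac{\rho-\ln\beta}{\beta},\qquad
t_*=\min\Big\{\frac AM,T_1\Big\},\qquad t^*=\min\Big\{\frac H\ml,T_2\Big\}.
\]
The \emph{exponential trigger} is the trigger of Lemma~\ref{lem:suf} with
\begin{equation}\label{Vvalley}
V_y(t)=\int_0^t\Psi(y(r))\,dr+\frac\eta\Lambda\,y(t)_+-t_* .
\end{equation}
The integral is the charge that a nonlinear transconductor delivers to a capacitor. The second term vanishes if $\Lambda=\infty$.

\begin{proposition}\label{prop:valup}
For $1<\beta<2$, the exponential trigger satisfies Lemma~\ref{lem:suf} with $\gamma=c\nu$ and window width $(2+1/\eta)A+H\ln_+(t^*/t_*)$. This holds for all locally Lipschitz curves with slopes in $[\ml,\mh]$.
\end{proposition}

\begin{proposition}\label{prop:vallow}
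For valley control and $1<\beta\le2$, every window of a trigger that obeys \eqref{delay} has width at least $H\ln\R-CA$.
\end{proposition}

The proofs are in Appendix~\ref{app:val}. The origin of the logarithm is easiest to see here. Take a current that is steep and then nearly flat, and suppose the trigger fires a time $d$ after the knee. Let the interference drop by $2A$ just after the firing instant, where the trigger cannot see it. Now delay the current by about $d$, so that its steep part hides the drop. The sensor shows a clean waveform whose flat part is $2A$ lower, and stability forces the trigger to fire within about $2d$ of the new knee. Each doubling of $d$ thus lowers the firing level by $2A$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}]
We have $\Delta_\beta\ge0$ and $m_0\le C\max\{\ml,A/T_2\}$. The lower bounds therefore follow from Lemma~\ref{lem:nec} and Propositions~\ref{prop:peaklow} and~\ref{prop:vallow}.

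The ratios $s^*/s_*$ and $t^*/t_*$ are at most $C\max\{1,\R\}$. Propositions~\ref{prop:peakup} and~\ref{prop:valup} then give the upper bounds for $\beta<2$. Their widths are continuous in $\beta$ on $(1,2]$, and $\Delta_2\le\Delta_\beta$, so the case $\beta=2$ follows in the limit.

At $\beta=2$ we have $u=1.5936\ldots$ and $(1+u)H/\kappa<5.5A$. The hypotheses of the corollary give $m_0=\ml$, $M=\hat m=\mh$ and $s^*/s_*\le\mh/\ml$.
\end{proof}

\subsubsection{Transient Performance}
The narrow windows do not come at the cost of a worse order of settling.

\begin{theorem}\label{thm:settle}
Consider either peak or valley control.
\begin{itemize}
\item[(i)] Let $1<\beta<2$ and use the corresponding trigger above. The flux difference between two trajectories that share their interference never grows. In each cycle in which neither on time is at a limit, its magnitude is multiplied by at most $\max\{\rho,1-c\nu\}$. The interference need not repeat from cycle to cycle.
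\item[(ii)] Let $\R\ge3$. For every stable trigger there are an admissible linear $h$ and an admissible $w$ for which all interior gains are at most $2\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) restates the gain bounds of Lemma~\ref{lem:suf}, which hold in each cycle separately.

For (ii), Lemma~\ref{lem:nec} suffices when $\nu=1$. Otherwise put $k=2A/T_2$, so that $\ml+k\le3A/T_2\le M$. Then
\[
\ml(\phi+t)+(kt-A)=(\ml+k)\Big(\frac{\ml\,\phi}{\ml+k}+t\Big)-A ,
\]
and each side is an admissible current plus an admissible interference on $[0,T_2]$. The interior gains for the right side are at most $2$. Those for the left side are therefore at most $2\ml/(\ml+k)\le\nu$.
\end{proof}

Hence, for $\R\ge3$, the best worst-case settling takes on the order of $\max\{1,A/(\ml T_2)\}$ cycles. Once the ripple $\ml T_2$ is below $A$, the on time accumulated during settling stays of order $A/\ml$, however fast the converter switches.

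\subsubsection{Large-Signal Stability of the \textbf{Fixed-Frequency Peak} Loop}
With a fixed period $T_s$, equation \eqref{loop} becomes
\begin{equation}\label{ff}
\phi[n+1]=\phi[n]+\frac{t_{\rm on}[n]-T}{1-T/T_s}.
\end{equation}

\begin{corollary}
Fix the duty limits $T_1/T_s<T_2/T_s<1/2$, and let $H$ be the peak constant for $\beta=2(1-T_2/T_s)$. As $\R\to\infty$, the infimum of the window width over triggers that are stable for \eqref{ff} is $(1+o(1))H\ln\R$.
\end{corollary}

\begin{proof}
The multiscale trigger has $g/(1-T/T_s)\le\beta/(1-T/T_s)<2$ for $T<T_2$, so the proof of Lemma~\ref{lem:suf} shows that it is stable.

Conversely, fix $T'\in(T_1,T_2)$. The proof of Lemma~\ref{lem:nec}, applied to \eqref{ff}, bounds the gains between on times in $(T',T_2)$ by $\beta'=2(1-T'/T_s)$. The trigger $\max\{\tau,T'\}$ has the same window and obeys \eqref{delay} with $T',\beta'$ in place of $T_1,\beta$. Apply Proposition~\ref{prop:peaklow}, let $\R\to\infty$, and then let $T'\to T_2$.
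\end{proof}

The constant diverges as the duty limit approaches the classical boundary of 50\% \cite{redl}.

\subsection{Controllers with Memory}
A controller with memory could learn a fixed inductor, so Theorem~\ref{thm:main} does not apply to it. If the curve can change, memory does not remove the logarithm.

\begin{theorem}\label{thm:mem}
Consider peak control with the loop \eqref{loop}. Let a controller choose its trigger in each cycle as an arbitrary function of the earlier cycles. Suppose all these triggers have the window $[I_-,I_+]$, with
\[
I_+-I_-<\tfrac18A\ln\R-CA .
\]
Start two copies of the loop with any nonzero flux difference. Then there is a sequence of admissible pairs $(h_n,w_n)$, common to both copies, under which the magnitude of the difference more than doubles in every cycle until it exceeds $A/(4M)$.
\end{theorem}

The proof is in Appendix~\ref{app:mem}. We do not claim that the constant $1/8$ is sharp.

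\section{Conclusion}\label{sec:end}
We determined the least current uncertainty at which a single-cycle trigger can stabilize the current control loop, up to an additive multiple of the interference amplitude. The setting has constant inductor voltages, an unknown saturation curve, and interference bounded in amplitude and slope. The uncertainty is logarithmic, with different constants for peak and valley control, and it is attained by explicit triggers. The sharp constant for controllers with memory, the coupling to the voltage loop, and hardware validation remain open.

\appendices

\section{Proofs of Lemmas~\ref{lem:nec} and~\ref{lem:suf}}\label{app:lem}
Fix $h$ and $w$, and let $U=\{\phi:T_1<\theta(\phi)<T_2\}$.

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
The equilibria of \eqref{loop} are the solutions of $\theta(\phi)=T$. Global stability gives exactly one solution $\phi_T$ for each $T\in(T_1,T_2)$, and Lyapunov stability makes $\theta$ continuous there. Hence $U$ is open and $\theta:U\to(T_1,T_2)$ is a continuous bijection. The components of $U$ have disjoint open images that cover an interval, so there is only one component. It follows that $T\mapsto\phi_T$ is continuous and monotone, and so differentiable almost everywhere.

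Where the derivative $\phi_T'$ exists, the ratio $\tilde\phi[n+1]/\tilde\phi[n]$ tends to $1+1/\phi_T'$ as $\tilde\phi[n]\to0$. Its magnitude tends to infinity if $\phi_T'=0$. By $\beta$-stability the limit lies in $[-\rho,1]$, which gives $\phi_T'\le-1/\beta$. A monotone function changes by at least the integral of the magnitude of its derivative. Therefore $\phi_T-\phi_{T'}\ge(T'-T)/\beta$ for $T<T'$, which is the gain bound.

Now let $T_1<\theta(\phi)\le b$. On $U\cap[\phi-\delta,\phi]$ we have $\theta\le b+\beta\delta<T_2$, whereas $\theta\to T_2$ at the left end of $U$. Thus $\phi-\delta\in U$, and \eqref{delay} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suf}]
Condition (a) gives \eqref{window}. It also gives $\theta=T_2$ for very negative $\phi$ and $\theta=T_1$ for very positive $\phi$. Monotonicity in $y$ makes $\theta$ nonincreasing, and (b) gives $\theta(\phi-\delta)\le\theta(\phi)+\beta\delta$. So $\theta$ is Lipschitz and $U$ is an interval. By (c), $\theta'\le-\gamma$ almost everywhere on $U$. This proves the gain bounds.

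Each $T\in(T_1,T_2)$ therefore has a unique equilibrium. The gain between it and any other state lies in $(0,\beta]$ and is bounded away from zero on bounded sets. Since $\beta<2$, every deviation decays geometrically, with overshoot at most $\rho$.
\end{proof}

\section{Proof of Proposition~\ref{prop:peakup}}\label{app:peakup}
Since $J_y\to-\infty$ uniformly as $s\to0$, the maximum in \eqref{Vpeak} is attained and is continuous in $t$. It is causal and nondecreasing in $y$.

Note that $\E(\beta-Z)=\rho$. If the left slope of $i$ at $t$ is at most $\hat m$, convexity gives
\begin{equation}\label{slow}
J_y(t,s_*)\ge i(t)-\hat m\rho s_*-A+H\ge i(t)-A\ge y(t)-2A .
\end{equation}
Call $t$ a \emph{backup time} if $y(t)-2A$ strictly exceeds $\max_sJ_y(t,s)$. By \eqref{slow}, the left slope at a backup time exceeds $\hat m$. This forces $\hat m=\beta\Lambda/\rho\ge2\Lambda$.

\emph{Condition (a).} We always have $V_y\ge i-3A$. If $\hat m=\mh$, then \eqref{slow} gives $V_y\ge i-A$. In the other direction,
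\[
J_y(t,s)\le i(t)+A-\ml\rho s+H\ln(es/s_*)\le i(t)+A+H\ln(s^*/s_*).
\]
The last step uses both the unconstrained maximum at $s=H/(\rho\ml)$ and the bound $s\le T_2/u$. We can thus take $I_-=-A-H\ln_+(s^*/s_*)$ and $I_+=3A$, or $I_+=A$ if $\hat m=\mh$.

\emph{Condition (b).} At a backup time,
\[
y_\delta(t+\beta\delta)-y(t)\ge\hat m\rho\delta-\Lambda\beta\delta=0 .
\]
At other times it suffices to prove
\begin{equation}\label{key}
J_{y_\delta}(t+\beta\delta,s+\delta)\ge J_y(t,s),
\end{equation}
because $u(s+\delta)\le t+\beta\delta$. Put $t_0=t-\beta s$, and split the difference of the two sides into three parts.

The current contributes
\[
\E\big[i\big(t_0+sZ+\delta(Z-1)\big)-i(t_0+sZ)\big].
\]
Let $m$ be a subgradient of $i$ at $t_0+s$. Both arguments lie to the right of $t_0+s$ when $Z>1$, and both lie to its left when $Z<1$. In either case the bracket is at least $m\delta(Z-1)$, whose mean is zero.

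The interference contributes
\[
\frac1u\bigg(\int_{\beta s}^{\beta(s+\delta)}-\int_{\alpha s}^{\alpha(s+\delta)}\bigg)\,w(t_0+r)\,\frac{dr}{r}\ \ge\ -\frac{2A}{u}\ln\frac{s+\delta}{s}.
\]
The logarithm in \eqref{J} contributes $H\ln\frac{s+\delta}{s}$. Since $H=2A/u$, this proves \eqref{key}.

\emph{Condition (c).} Let $\gamma\le2/3$. At a backup time,
\[
y_{-\delta}(t-\gamma\delta)-y(t)\ge2\Lambda(1-\gamma)\delta-\Lambda\gamma\delta\ge0 .
\]
At other times let $s$ maximize $J_y(t,\cdot)$. Its filter has length $\ell=us$ and starts at $a=t-\ell$. The sample point is $a+\ell X$, where $X$ has density $k(x)=1/(\alpha+ux)$ on $[0,1]$. Put $\mu=\E\,i'(a+\ell X)$ and $\lambda=e^{u+1}$. We claim that
\begin{equation}\label{rise}
\lambda\mu\ell\ge\min\{H,\ml T_1\}.
\end{equation}
This is immediate if $\lambda\ell>t$. Otherwise the scale $\lambda s$ is allowed, and passing to it moves each sample point left by at most $\lambda\ell$. Maximality and convexity then give
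\[
0\ge J_y(t,\lambda s)-J_y(t,s)\ge H\ln\lambda-2A-\lambda\ell\mu=H-\lambda\ell\mu ,
\]
which proves \eqref{rise}.

Now advance the current by $\delta$, keep $a$ fixed, and shorten $\ell$ by $\gamma\delta$. By convexity, the average current rises by at least $(1-\gamma)\mu\delta$. For the interference,
\[
\frac{\partial}{\partial\ell}\,\E\,w(a+\ell X)=\frac1\ell\Big[k(1)\,w(a+\ell)-\int_0^1w(a+\ell x)\,\big(xk(x)\big)'\,dx\Big].
\]
The function $(xk)'$ is nonnegative with integral $k(1)<1$, so this derivative has magnitude at most $2A/\ell$. The total change in $J$ is therefore at least
\[
\delta\big[(1-\gamma)\mu-\gamma(2A+H)/\ell\big]+o(\delta).
\]
By \eqref{rise}, the bracket is positive for $\gamma=c\nu$ with $c$ small enough. \hfill$\square$

\section{Proofs of Proposition~\ref{prop:peaklow} and Corollary~\ref{cor:sub}}\label{app:peaklow}
\begin{proof}[Proof of Proposition~\ref{prop:peaklow}]
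We build a chain of converters. Each of them, once its current is delayed, has the same sensor output as the next one until the trigger fires.

We may assume $M>m_0$. Fix $0<G<H$, and put $s_0=G/(\kappa M)$ and $S=G/(\kappa m_0)$. Then $(\kappa+\beta)S=(1+u)S<T_2-T_1$. Move the time origin so that the limits become $T_1=-\kappa S$ and $T_2>\beta S$.

\emph{1) Curves.} For $s_0\le s\le S$, define $h_s$ by
\begin{equation}\label{family}
h_s'(p)=\frac{G}{\min\{\kappa S,\max\{\kappa s,-p\}\}}.
\end{equation}
Choose the constants so that all the $h_s$ coincide on $p\le-\kappa S$ and $h_{s_0}(\rho s_0)=I_+$. These curves are convex with slopes in $[m_0,M]$, so they are admissible. Differentiation gives
\begin{equation}\label{ds}
-\partial_sh_s(p)=\frac{G\,(p+\kappa s)_+}{\kappa s^2},\qquad\text{and hence}\qquad h_s(\rho s)=I_+-G\ln\frac{s}{s_0}.
\end{equation}

\emph{2) Interference.} Let $s_j=s_0q^j$, where $q=(S/s_0)^{1/N}$. Take $N$ so large that
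\begin{equation}\label{q}
\beta q^2-\alpha\le\beta,\qquad\qquad\frac G\kappa\int_\alpha^{\beta q^2}\Big(1-\frac\alpha z\Big)dz\le2A .
\end{equation}
This is possible because at $q=1$ the integral equals $\kappa u$, and $Gu<2A$. Let $\chi_k(t)$ equal $1$ for $t\le\beta s_{k+1}$, equal $0$ for $t\ge\beta s_{k+2}$, and be linear in between. For $0\le j\le N$ and $0\le k<N$, put
\[
i_j(t)=h_{s_j}(t-s_j),\qquad E_k(t)=(h_{s_k}-h_{s_{k+1}})(t-s_{k+1}),\qquad w_j=-A+\sum_{k<j}\chi_kE_k .
\]
With $\delta_j=s_{j+1}-s_j$, these definitions give
\begin{equation}\label{link}
i_j(t-\delta_j)+w_j(t)=i_{j+1}(t)+w_{j+1}(t)\qquad\text{for }t\le\beta s_{j+1}.
\end{equation}

\emph{3) Amplitude of $w_j$.} By \eqref{ds},
\begin{equation}\label{Ek}
0\le E_k(t)\le\int_{s_k}^{s_{k+1}}\frac{G\,(t-\alpha s)_+}{\kappa s^2}\,ds .
\end{equation}
This vanishes for $t\le0$. If $t>0$ and $\chi_k(t)>0$, then $t/s\le\beta q^2$ throughout the integral. Summing over $k$ and substituting $z=t/s$ bounds $\sum_k\chi_kE_k$ by the second expression in \eqref{q}. Hence $|w_j|\le A$.

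\emph{4) Slope of $w_j$.} We have $0\le E_k'\le(G/\kappa)(1/s_k-1/s_{k+1})$, so $\sum_k\chi_kE_k'$ lies in $[0,M]$. At almost every $t$, the sum $\sum_k\chi_k'E_k$ has at most one nonzero term. That term is negative, and by \eqref{q} and \eqref{Ek} its magnitude is at most
\[
\frac{(G/\kappa)(\beta q^2-\alpha)\ln q}{\beta s_{k+1}(q-1)}\le\frac{G}{\kappa s_0}=M .
\]
Hence $|w_j'|\le M\le\Lambda$, and $w_j$ is admissible.

\emph{5) Firing times.} Let $t_j=\tau[i_j+w_j]$. Since $i_0(\beta s_0)=I_+$, condition \eqref{window} gives $t_0\le\beta s_0$. If $t_0=T_1$, then
\[
I_-\le i_0(-\kappa S)=h_S(-\kappa S-s_0)\le h_S(\rho S).
\]
Otherwise \eqref{delay}, \eqref{link} and causality give $T_1<t_j\le\beta s_j$ for all $j$, by induction. In that case $I_-\le i_N(\beta S)=h_S(\rho S)$ as well. By \eqref{ds}, $I_+-I_-\ge G\ln(M/m_0)$. Let $G\to H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
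Use the same chain with $G=(1-\varepsilon/2)H$. Fix $q>1$, depending only on $\varepsilon$, that satisfies \eqref{q}, and reduce $S$ to the nearest value of the form $s_0q^N$. For large $\R$, the bound $t_N\le2S$ would make the window too wide. Hence there is a $j$ with $t_j\le b\triangleq2s_j$ and $t_{j+1}>2s_{j+1}$.

Let $\theta(\phi)=\tau[i_j(\phi+\cdot)+w_j]$. By \eqref{link} and causality, $\theta(0)\le b$ and $\theta(-\delta_j)>b+2\delta_j$. The continuous function $\theta(\phi)+2\phi$ tends to $\pm\infty$ as $\phi\to\pm\infty$. It therefore equals $b$ at some $\phi_1<-\delta_j$ and at some $\phi_2\ge0$.

The gain between $\phi_1$ and $\phi_2$ is $2$. If $T$ is the mean of their on times, then \eqref{loop} exchanges them. Their peaks $i_j(b-\phi_1)$ and $i_j(b-\phi_2)$ differ by at least $i_j(b+\delta_j)-i_j(b)=G(q-1)/\kappa$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:valup} and~\ref{prop:vallow}}\label{app:val}
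\begin{proof}[Proof of Proposition~\ref{prop:valup}]
We have $0<\eta<1$. The function $\Psi$ is positive, increasing, convex and continuously differentiable. For all $v$,
\begin{equation}\label{psi}
\beta\Psi(v)-\Psi(v+2A)\ge\beta\eta\,\mathbf 1_{v>0}.
\end{equation}
For $v\le0$ this follows from $\Psi'\le\Psi/H$ and $e^{2A/H}=\beta$. For $v>0$ the left side equals $\rho(1+v/H)-\ln\beta$.

\emph{Condition (a).} Let $i(t)\ge I_+\triangleq A+A/\eta$. If $M=\Lambda$, the second term of \eqref{Vvalley} is at least $t_*$. If $M=\mh$, then $y\ge0$ on $[t-t_*,t]$, so the integral is at least $t_*$.

Conversely, let $V_y(t)\ge0$ and $i(t)\le-A$. Then $y\le0$ on $[0,t]$, so $t_*\le t^*e^{(i(t)+A)/H}$. We can therefore take $I_-=-A-H\ln_+(t^*/t_*)$.

\emph{Condition (b).} The function $f(\delta)=V_{y_\delta}(t+\beta\delta)$ is locally Lipschitz. Put $Y=i(t+\rho\delta)+w(t+\beta\delta)$. Almost everywhere,
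\[
f'(\delta)\ge\beta\Psi(Y)-\beta\eta\mathbf 1_{Y>0}-\int_0^{t+\beta\delta}\Psi'\big(i(r-\delta)+A\big)\,i'(r-\delta)\,dr .
\]
The integrand is an exact derivative, so the integral is at most $\Psi(i(t+\rho\delta)+A)\le\Psi(Y+2A)$. By \eqref{psi}, $f'\ge0$.

\emph{Condition (c).} Now let $\gamma\le1$, $f(\delta)=V_{y_{-\delta}}(t-\gamma\delta)$ and $Y=y_{-\delta}(t-\gamma\delta)$. Since $\eta\mathbf 1_{Y>0}\le\Psi(Y)$, almost everywhere
\[
f'(\delta)\ge-2\gamma\Psi(Y)+\int_0^{t-\gamma\delta}\Psi'\big(y_{-\delta}(r)\big)\,i'(r+\delta)\,dr .
\]
For small $\delta$ we have $Y\le I_++2A$, and the current rises by at least $\ml T_1$ over the interval of integration. During the last $\min\{A,\ml T_1\}$ of this rise, $y_{-\delta}\ge Y-3A$. There $\Psi'(y_{-\delta})\ge c\,e^{Y/H}/A\ge c\,\Psi(Y)/A$. The integral is thus at least $c\nu\Psi(Y)$, and $f'\ge0$ when $\gamma$ is a small enough multiple of $\nu$.
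\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vallow}]
We may assume $\R\ge2$. Put $K=\min\{\mh-\ml,\Lambda\}\ge M/2$ and $\sigma=2A/K$. Define
\[
b_{-1}=b_0=\tfrac12(T_1+T_2),\qquad d_0=0,\qquad d_{j+1}=\beta(d_j+\sigma),\qquad b_{j+1}=b_j+d_{j+1}.
\]
Let $N$ be the largest index with $b_N-b_0<\min\{(T_2-T_1)/2,\,A/\ml\}$. Since $j\sigma\le b_j-b_0\le C\sigma\beta^j$, we have $N\ge\ln\R/\ln\beta-C$. The signals
\begin{align*}
i_j(t)&=I_+-j(2A+\ml\sigma)+\ml(t-b_{j-1})-K(b_{j-1}-t)_+,\\
w_j(t)&=A-K\min\{\sigma,(t-b_j)_+\}
\end{align*}
are admissible, and $w_j=A$ up to time $b_j$. The identity $(b+\sigma-t)_++\min\{\sigma,(t-b)_+\}=\sigma+(b-t)_+$ gives
\begin{equation}\label{vlink}
i_j(t-d_j-\sigma)+w_j(t)=i_{j+1}(t)+A .
\end{equation}

Let $t_j=\tau[i_j+A]$. Since $i_0(b_0)=I_+$, we have $t_0\le b_0$. If $t_0=T_1$, then
\[
I_-\le i_0(T_1)\le I_+-KN\sigma=I_+-2AN .
\]
Otherwise suppose $T_1<t_j\le b_j$ with $j<N$. Causality gives $\tau[i_j+w_j]=t_j$, and then \eqref{delay} and \eqref{vlink} give $T_1<t_{j+1}\le b_{j+1}$. By induction,
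\[
I_-\le i_N(b_N)\le I_+-2AN+\ml d_N\le I_+-2AN+A .
\]
In both cases $I_+-I_-\ge H\ln\R-CA$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mem}}\label{app:mem}
Put $G=A/8$, $s_0=9G/M$ and $S=\min\{G/\ml,(T_2-T_1)/2\}$. Since $S/s_0\ge c\R$, we can choose $C$ so that the hypothesis implies
\begin{equation}\label{narrow}
I_+-I_-<G\ln\frac{S}{2s_0}.
\end{equation}
In particular $S>2s_0$. Measure time from $T_1$, and let $h_s$ be the family \eqref{family} with $\kappa$ and $\rho$ both replaced by $1$. Then $h_s(s)=I_+-G\ln(s/s_0)$.

Suppose that in some cycle one copy leads the other in flux by $\delta\in(0,A/(4M)]$. Let $\tau$ be the trigger of the leading copy and $\tau'$ that of the other. The next difference is $\delta+\tau[y]-\tau'[y_\delta]$. By translating the curve, we can give the leading copy any admissible current. If no admissible choice more than doubles the difference, then
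\begin{equation}\label{two}
-\delta\le\tau'[y_\delta]-\tau[y]\le3\delta\qquad\text{for all admissible }i,w .
\end{equation}
We show that \eqref{two} contradicts \eqref{narrow}.

Let $s\ge s_0$ and $s'=s+4\delta\le S$, and note that $s'\le2s$. The difference $E=h_s-h_{s'}$ is convex, vanishes for $t\le-s'$, and has slope at most $4G\delta/(ss')$. For $t\le s'$, put
\[
W(t)=\sum_{k\ge1}E(t-k\delta).
\]
At most $(t+s')_+/\delta$ terms are nonzero, so $0\le W'(t)\le4G(t+s')_+/(ss')$. Hence $W'\le8G/s$ and $0\le W\le8Gs'/s\le2A$.

Take $i=h_s+W$ and $w=A-W$. Beyond $s'$, continue $i$ linearly and $w$ as a constant. Both signals are admissible, because $W$ is convex and $9G/s\le M$. Since $W(t)-W(t-\delta)=E(t-\delta)$,
\[
y(t)=h_s(t)+A,\qquad y_\delta(t)=h_{s'}(t-\delta)+A\qquad\text{for }t\le s'.
\]

Assume $\tau[h_s+A]\le s$. Causality and the right inequality in \eqref{two} give $\tau'[h_{s'}(\cdot-\delta)+A]\le s+3\delta$. The left inequality, applied to the pair $(h_{s'},A)$, then gives $\tau[h_{s'}+A]\le s'$.

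The assumption holds at $s=s_0$ by \eqref{window}. By induction it holds for some $s\in(S/2,S]$. For that $s$ we have $I_-\le h_s(s)$, which contradicts \eqref{narrow}. Thus some admissible pair more than doubles the difference, and we choose such a pair in every cycle. \hfill$\square$

\end{document}
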